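# Decentralized Learning in Nearly Zero-Sum Random Games: A Memory–Time Lower Bound for Smooth Time-Invariant Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $n\times n$ games with Gaussian rewards whose correlation between the two players is fixed in $(-1,-2/3]$. Consider any smooth time-invariant learning algorithm that sees the game only through the current expected rewards of the actions. We prove that, with probability tending to one, it needs $n^2/\mathrm{polylog}(n)$ state variables to make any exact Nash equilibrium locally exponentially stable with polynomial bounds on its state, derivatives, overshoot and settling time. At correlation $-1$, the $L_{R-I}$ lagging anchor algorithm meets these bounds with fewer than $4n$ variables, with probability tending to one.**

## I. Introduction

A decentralized learner adapts its strategy from its own actions and rewards. Such learners are attractive because they need no model of the game. With $n$ actions per player, a learning automaton stores about $n$ numbers, while a reward matrix contains $n^2$. A basic question is how far equilibrium learning can go without such a model.

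The linear reward-inaction ($L_{R-I}$) algorithm stabilizes strict equilibria [1], but mixed equilibria are unstable under many simple rules [2]. A little extra memory can help, as shown by Dahl's lagging anchor [3] and by the derivative action of Shamma and Arslan [4]. Lu and Schwartz [5] added an anchor to $L_{R-I}$ and proved local stability of the resulting ordinary differential equation (ODE) in $2\times2$ zero-sum games. They proposed extending the approach to more actions and to more complex games.

Known limits on such extensions mostly concern constructed games. Hart and Mas-Colell [6] gave a counterexample for uncoupled dynamics with no auxiliary state. Toonsi and Shamma [7], [8] showed that auxiliary states can stabilize any regular fully mixed equilibrium, but that no single design in their class works for all games. Abdelraouf, Gupta and Shamma [9] exhibited equilibria that replicator dynamics with a stable scalar reward filter cannot stabilize. For random games, Galla and Farmer [10] found chaotic behavior of one learning rule by simulation and statistical physics. They conjectured that some games are unlearnable by any algorithm.

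In this paper, we prove a lower bound in the Gaussian ensemble of [10]. It covers all smooth time-invariant algorithms driven by expected rewards, and all equilibria of the game. It trades memory against time, in the spirit of Raz's theorem on parity learning [11], although the model and the proof are different. Let $\rho$ be the correlation of the two players' rewards. Let $\Lambda\ge n$ bound the algorithm's state, derivatives, overshoot and settling time. We obtain the following results, the first two with probability tending to one.

- For $-1<\rho\le-2/3$, no exact equilibrium is locally stabilized if the number $m$ of state variables satisfies $m+n\le c(1-\rho^2)^8n^2/(\log\Lambda)^{13}$. This holds even if the players share their states.
- For $\rho=-1$, the $L_{R-I}$ lagging anchor ODE stabilizes the equilibrium with $m<4n$ and polynomial $\Lambda$.
- A lagging anchor algorithm with $O(n^2)$ suitably initialized variables locally tracks every well-conditioned equilibrium of a nondegenerate game with bounded reward matrices.

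The lower bound does not cover approximate equilibria, explicitly time-varying dynamics, or random search methods such as regret testing [12].

## II. Learning Algorithms for Two-Player Matrix Games

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for the vector of ones. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Games and Equilibria

Each player has $n\ge3$ actions. At the action pair $(i,j)$, the mean rewards are $A_{ij}$ for player 1 and $B_{ij}$ for player 2. For a strategy pair $x=(x_1,x_2)=(p,q)$, the vector of expected action rewards is

$$u=(u_1,u_2)=\Gamma x,\qquad \Gamma=\begin{bmatrix}0&A\\B^T&0\end{bmatrix}.$$

A *random game with correlation $\rho$* has

$$B=\rho A+\sigma X,\qquad \sigma=\sqrt{1-\rho^2},$$

where all entries of $A$ and $X$ are independent standard Gaussians. The game is zero-sum when $\rho=-1$. The bounds $\|A\|,\|B\|,\|X\|\le n$ fail with probability at most $Ce^{-cn^2}$.

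Suppose an equilibrium $x^*$ has supports $S_1,S_2$. Let the columns of $U_i$ be an orthonormal basis of the vectors that are supported on $S_i$ and sum to zero. Put

$$\hat A=U_1^TAU_2,\qquad \hat B=U_1^TBU_2.$$

We call the game *nondegenerate* if, at every equilibrium, the supports have a common size $k$, unused actions are strictly worse, and $\hat A,\hat B$ are invertible. Random games are almost surely nondegenerate. We write $d=k-1$.

A *bonus* $b=(b_1,b_2)$ changes the game to $(A+b_1\mathbf 1^T,B+\mathbf 1b_2^T)$, so that $u=\Gamma x+b$. By the indifference equations, a small bonus moves the equilibrium to $x^*+Kb$, where

$$Kb=-\big(U_1\hat B^{-T}U_2^Tb_2,\;U_2\hat A^{-1}U_1^Tb_1\big).\tag{1}$$

### B. Learning Algorithms

*1) The $L_{R-I}$ Lagging Anchor Algorithm:* Player $i$ stores a strategy $x_i$ and an anchor $\bar x_i$. The ODE of [5] is

$$\dot x_i=\alpha\big(\operatorname{diag}(x_i)-x_ix_i^T\big)u_i+\bar x_i-x_i,\qquad \dot{\bar x}_i=x_i-\bar x_i.\tag{2}$$

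We include a gain $\alpha\in[1/(2n),1]$ to allow for rescaling the rewards to $[0,1]$.

*2) General Algorithms:* We collect the variables of both players in one state $w$.

*Definition 1:* An *algorithm with memory $m$ and regularity $\Lambda\ge n$* consists of an open set $W\subset\{w\in\mathbb R^m:|w|\le\Lambda\}$ and $C^1$ maps $\pi:W\to\mathbb R^{2n}$ and $f:W\times\mathbb R^{2n}\to\mathbb R^m$. Each half of $\pi(w)$ sums to one. On $W\times\{|u|\le2n\}$, the derivatives

$$E=\partial_wf,\qquad F=\partial_uf,\qquad H=\partial_w\pi$$

are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. The strategies are $x=\pi(w)$, and

$$\dot w=f\big(w,\Gamma\pi(w)\big).\tag{3}$$

Discrete time is also allowed. In that case, read $w(t+1)-w(t)$ for $\dot w$, and $(I+J)^t$ for $e^{tJ}$ below.

The algorithm is fixed before the game is drawn. Parameters tuned to the game are allowed, provided that they are counted as constant state variables. The regularity bound limits the information that one variable can hold.

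Suppose each player sees only its own action and reward, and either the rewards are binary or the update is affine in the reward. Then the mean update has the form (3). In particular, (2) has memory $4n-4$ and polynomial regularity.

### C. Tracking an Equilibrium

At a rest point, the linearization matrix of (3) is

$$J=E+F\Gamma H.$$

An adaptive algorithm may have neutral internal directions, so we use a weaker requirement than exponential stability of $J$.

*Definition 2:* The algorithm *tracks $x^*$ with constant $\Lambda$* if it has a rest point $w^*$ with $\pi(w^*)=x^*$ such that, for all $t\ge0$ and all $b$,

$$\|e^{tJ}\|\le\Lambda,\qquad |H\omega(t)-Kb|\le\Lambda e^{-t/\Lambda}|b|,\tag{4}$$

where $\dot\omega=J\omega+Fb$ and $\omega(0)=0$.

Thus, to first order, disturbances of the state stay bounded, and after a bonus the strategies move to the new equilibrium. Ordinary exponential stability almost always implies tracking.

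*Proposition 1:* Fix an algorithm with regularity $\Lambda$. For Lebesgue almost every game with $\|A\|,\|B\|\le n$, the following holds. If a rest point plays an equilibrium $x^*$ and satisfies

$$\|e^{tJ}\|\le\Lambda e^{-t/\Lambda}\quad(t\ge0),\tag{5}$$

then the algorithm tracks $x^*$ with constant $\Lambda^6$.

*Proof:* Write $g=(A,B)$. By the implicit function theorem, the rest points with invertible $J$ lie on countably many $C^1$ branches $w(g)$. For a given pair of supports, let $x(g)$ solve the indifference equations. The derivative of the $C^1$ map $\pi(w(g))-x(g)$ vanishes at almost every point of its zero set. We discard the exceptional null sets for all branches and supports.

Differentiating in the direction of a bonus now gives $-HJ^{-1}F=K$. Hence $H\omega(t)-Kb=He^{tJ}J^{-1}Fb$. Since (5) gives $\|J^{-1}\|\le2\Lambda^2$, the claim follows. ■

Table I compares earlier negative results with the one proved below.

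**TABLE I. Limits on Learning Nash Equilibria**

| | Algorithms | Games | Conclusion |
|---|---|---|---|
| [6] | uncoupled, no auxiliary state | constructed | no universal rule |
| [7], [8] | uncoupled, higher order | constructed | no universal rule |
| [9] | filtered replicator | constructed | an equilibrium cannot be stabilized |
| [10] | one rule | random | chaos (not rigorous) |
| Theorem 1 | all in Definition 1 | random, $-1<\rho\le-2/3$ | memory–time bound at every equilibrium |

## III. The Memory Lower Bound

*Theorem 1:* There are absolute constants $c,C>0$ with the following property. Let $-1<\rho\le-2/3$, and fix an algorithm with memory $m$ and regularity $\Lambda$ such that

$$m+n\le\frac{c\,(1-\rho^2)^8\,n^2}{(\log\Lambda)^{13}}.\tag{6}$$

Then, with probability at least $1-Cn^{-c}$, both statements below hold.

- The algorithm tracks no Nash equilibrium with constant $\Lambda$.
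- No rest point that plays a Nash equilibrium satisfies (5).

For fixed $\rho$, polynomial $\Lambda$ therefore requires memory of order $n^2/(\log n)^{13}$. Linear memory, as in (2), requires $\Lambda\ge\exp(\Omega(n^{1/13}))$. The correlation may also depend on $n$. For example, linear memory with polynomial $\Lambda$ already fails at $\rho=-1+n^{-1/9}$.

Theorem 1 follows from a bound on the supports of equilibria and the next result.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Let $|\rho|<1$ and $2\le k_0\le n$, and fix an algorithm with memory $m$ and regularity $\Lambda$ such that

$$m+n\le c\sigma^{16}k_0^2/(\log\Lambda)^{13}.$$

The probability that it tracks, with constant $\Lambda$, some equilibrium with support size at least $k_0$ is at most

$$\exp\big(-c\sigma^{16}k_0^2/(\log\Lambda)^{12}\big).$$

We show that one fixed linearization succeeds on an extremely small fraction of games. An algorithm with little memory has too few different linearizations to make up for this.

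### A. Random Determinants

Let $Z$ be a real $d\times d$ matrix with independent $N(0,1/d)$ entries. For a fixed complex matrix $M$ and $\eta\ge0$, define

$$\Psi(M)=\log\mathbb E|\det(M-Z)|^2,\qquad \ell_\eta(M,Z)=\log\det\big((M-Z)^*(M-Z)+\eta^2I\big).$$

Studying such determinants through singular values goes back to Girko [13]. Comparing them with their expectations by concentration is developed in [14].

We use Gaussian concentration in the following form [15]. If $g$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\log\mathbb Ee^{t(g-\mathbb Eg)}\le t^2\lambda^2/2$ for all real $t$. Consequently, $\operatorname{Var}g\le\lambda^2$ and $\mathbb P(g\ge\mathbb Eg+a)\le e^{-a^2/(2\lambda^2)}$.

*Lemma 1:* For $\theta>0$,

$$\mathbb E|\det(M-\sqrt\theta Z)|^2=d\int_0^\infty\det(M^*M+\theta yI)\,e^{-yd}\,\mathrm dy.\tag{7}$$

For $0<\eta\le1$, the function $\ell_\eta$ is $\eta^{-1}$-Lipschitz in the entries of $\sqrt dZ$, and

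$$\mathbb E|\ell_\eta(M,Z)-\Psi(M)|\le2d\eta+2\eta^{-2}.$$

*Proof:* Expand the determinant in minors of $Z$. Distinct minors are orthogonal, and a minor of order $j$ has second moment $j!/d^j$. By the Cauchy–Binet formula, the left side of (7) equals

$$\sum_{j=0}^d e_{d-j}(M^*M)\,j!\,(\theta/d)^j,$$

where $e_j$ is the $j$th elementary symmetric function of the eigenvalues. Termwise integration gives the same value for the right side.

The derivative of $s\mapsto\log(s^2+\eta^2)$ is bounded by $1/\eta$. The vector of singular values is 1-Lipschitz in the Frobenius norm. These two facts give the Lipschitz bound. Since $\ell_0\le\ell_\eta$,

$$\Psi\le\log\mathbb Ee^{\ell_\eta}\le\mathbb E\ell_\eta+\tfrac12\eta^{-2}.$$

Let $Z'$ be an independent copy of $Z$. Apply (7) to $M-Z$ with $\theta=\eta$, and keep only $y\ge\eta$. This gives

$$e^{\ell_\eta}\le e^{d\eta}\,\mathbb E_{Z'}|\det(M-Z-\sqrt\eta Z')|^2.$$

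The matrix $Z+\sqrt\eta Z'$ has the law of $\sqrt{1+\eta}\,Z$. By (7) again, $\mathbb Ee^{\ell_\eta}\le e^{d\eta}(1+\eta)^de^\Psi$. Jensen's inequality gives $\mathbb E\ell_\eta\le\Psi+2d\eta$. The variance bound completes the proof. ■

### B. One Linear System

Fix real matrices $J_0,F_0,H_0$ of sizes $m\times m$, $m\times d$ and $d\times m$. Define the closed-loop transfer matrix

$$T_Z(s)=H_0(sI-J_0-F_0ZH_0)^{-1}F_0.$$

For $R\ge e$, put $L=\log R$ and

$$\mathcal R=\{z\in\mathbb C:|\operatorname{Re}z|\le L+1,\ |\operatorname{Im}z|\le1\},\qquad \Sigma=\{e^z:z\in\mathcal R\}.$$

*Lemma 2:* Let $0<\delta\le1$ and $\delta^8d\ge CL^{12}$. Let $D$ be a fixed $d\times d$ matrix with at least $\delta d$ singular values at most $\sqrt\delta/8$. Let $\Omega$ be the set of $Z$ for which $J_0+F_0ZH_0$ has no eigenvalue in $\Sigma$ and, for $s\in\Sigma$,

1. $\|T_Z(s)\|\le R^2$;
2. if $|s|=1/R$, then $T_Z(s)$ is invertible and $\|T_Z(s)^{-1}+Z+D\|\le\sqrt\delta/8$;
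3. if $|s|=R$, then $\|T_Z(s)\|\le1/(1+\|Z\|)$.

Then $\mathbb P(\Omega)\le\exp(-c\delta^8d^2/L^{12})$, regardless of $m$.

*Proof:* We may assume that $\Omega$ is nonempty, and we fix $Z_0\in\Omega$.

**Step 1: A subharmonic function.** By condition 2, the rational function $\det T_{Z_0}$ is not identically zero. Outside a finite exceptional subset of $\Sigma$, define the deterministic matrix

$$N(s)=Z_0+T_{Z_0}(s)^{-1}.$$

The resolvent identity gives $T_Z-T_{Z_0}=T_Z(Z-Z_0)T_{Z_0}$. Therefore

$$T_Z(s)=(N(s)-Z)^{-1}\qquad(Z\in\Omega).\tag{8}$$

From now on, we regard these matrices as functions of $z=\log s$. For $Z\in\Omega$, put

$$h_Z(z)=\log\mathbb E_{Z'}\big|\det\big(I-(Z'-Z)T_Z\big)\big|^2.$$

The expectation is positive, because the determinant equals one at $Z'=Z$. By the expansion in minors, it is a finite sum of squared moduli of holomorphic functions. Hence $h_Z$ is smooth and subharmonic on all of $\mathcal R$. Outside the exceptional set, (8) gives

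$$h_Z=\Psi(N)-\ell_0(N,Z),\qquad \Delta h_Z=\Delta\Psi(N).\tag{9}$$

**Step 2: A pointwise bound on the Laplacian.** Let $s_1,\dots,s_d$ be the singular values of $N$. Let $Y$ be the matrix of $N'=\mathrm dN/\mathrm dz$ in the left and right singular bases of $N$. For $y>0$, differentiation gives

$$\begin{aligned}\mathcal E_y&:=\tfrac14\Delta\log\det(N^*N+yI)\\&=y\operatorname{tr}\big[(N^*N+yI)^{-1}N'^*(NN^*+yI)^{-1}N'\big]=\sum_{i,j}\frac{y|Y_{ij}|^2}{(s_i^2+y)(s_j^2+y)}.\end{aligned}$$

In particular, $y\mathcal E_y$ is nondecreasing in $y$.

Let $\mu$ be the probability measure on $(0,\infty)$ with density proportional to $\det(N^*N+yI)e^{-yd}$. Differentiating the logarithm of (7), and dropping a nonnegative variance term, gives

$$\Delta\Psi(N)\ge4\int\mathcal E_y\,\mu(\mathrm dy).\tag{10}$$

Put $y_0=\delta/16$ and

$$\tau=y_0\operatorname{tr}(N^*N+y_0I)^{-1}.$$

Suppose that $\tau\ge2dy_0$. Then $\operatorname{tr}(N^*N+2y_0I)^{-1}\ge d$, so the density of $\mu$ is nondecreasing on $(0,2y_0]$. Thus $\mu(0,y_0]\le\mu[y_0,2y_0]$. Also, $\mu$ is a mixture of gamma laws with means at most $(d+1)/d\le2$, so $\mu(0,4]\ge1/2$. It follows that $\mu[y_0,4]\ge1/4$. Now (10) gives $\Delta\Psi(N)\ge y_0\mathcal E_{y_0}/4$.

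Write $a=\operatorname{Re}z$. By the Cauchy–Schwarz inequality,

$$|\partial_a\tau|\le2\sum_i\frac{y_0s_i|Y_{ii}|}{(s_i^2+y_0)^2}\le2\sqrt{\mathcal E_{y_0}\tau}.$$

We conclude that

$$\Delta h_Z\ge\frac{y_0}{4}\,|\partial_a\sqrt\tau|^2\qquad\text{wherever }\tau\ge2dy_0.\tag{11}$$

**Step 3: From low to high frequency.** We use a length–area argument. At $a=-L$, condition 2 shows that $N$ has at least $\delta d$ singular values at most $\sqrt\delta/4=\sqrt{y_0}$. Hence $\tau\ge8dy_0$ there. At $a=L$, condition 3 shows that all singular values of $N$ are at least one. Hence $\tau\le dy_0$ there.

Take a horizontal segment from $a=-L$ to $a=L$ that avoids the exceptional set. On the part where $\tau\ge2dy_0$, the variation of $\sqrt\tau$ is at least $\sqrt{2dy_0}$. By (11) and the Cauchy–Schwarz inequality,

$$\int_{-L}^{L}\Delta h_Z\,\mathrm da\ge\frac{y_0^2d}{4L}.$$

Choose a smooth function $\chi\ge0$, supported inside $\mathcal R$, with $|\Delta\chi|\le C$ and $\chi=1$ on $\{|a|\le L,\ |\operatorname{Im}z|\le1/2\}$. Green's identity gives

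$$\int h_Z\,\Delta\chi=\int\chi\,\Delta h_Z\ge c\delta^2d/L.$$

Let $\langle\cdot\rangle$ denote the average over $\mathcal R$. Since $\mathcal R$ has area at most $8L$,

$$\langle|h_Z|\rangle\ge c\delta^2d/L^2\qquad(Z\in\Omega).\tag{12}$$

**Step 4: Concentration.** For $0<\eta\le1/2$ and every $Z$, define

$$G(Z)=\big\langle|\ell_\eta(N,Z)-\Psi(N)|+|\ell_{2\eta}(N,Z)-\Psi(N)|\big\rangle.$$

For $Z\in\Omega$, each singular value $r$ of $N-Z$ is at least $R^{-2}$, by (8) and condition 1. Considering $r\ge\eta$ and $r<\eta$ separately gives

$$\log\Big(1+\frac{\eta^2}{r^2}\Big)\le6L\log\frac{r^2+4\eta^2}{r^2+\eta^2}.$$

Thus $0\le\ell_\eta-\ell_0\le6L(\ell_{2\eta}-\ell_\eta)$. By (9), $\langle|h_Z|\rangle\le7L\,G(Z)$. Hence (12) gives

$$G(Z)\ge c_1\delta^2d/L^3\qquad(Z\in\Omega),$$

where $c_1\in(0,1]$ does not depend on $\eta$.

Choose $\eta=c_1\delta^2/(10L^3)$, so that $G\ge10d\eta$ on $\Omega$. The assumption on $d$ ensures that $d\eta^3\ge1$. By Lemma 1, $G$ is $(2/\eta)$-Lipschitz in $\sqrt dZ$, and

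$$\mathbb EG\le6d\eta+3\eta^{-2}\le9d\eta.$$

Gaussian concentration gives $\mathbb P(\Omega)\le\exp(-d^2\eta^4/8)$. ■

### C. Proof of Theorem 2

If $c$ is small, the hypothesis forces both $n$ and $\sigma^{16}k_0/(\log\Lambda)^{13}$ to be large. We use this below. Put $R=\Lambda^{10}$.

**Step 1: A finite list of linearizations.** Choose an $(R^{-4}/\Lambda)$-net inside $W\times\{|u|\le2n\}$. By a volume bound, it can be chosen with at most $\Lambda^{C(m+n)}$ points. Evaluating the derivatives at these points gives a list of triples $(E',F',H')$ that does not depend on the game. Every triple $(E,F,H)$ arising on this set is within $R^{-4}$, in each component, of a listed triple.

**Step 2: Consequences of tracking.** Suppose that $\|A\|,\|B\|,\|X\|\le n$, and that an equilibrium with support size $k\ge k_0$ is tracked. Taking Laplace transforms in (4) gives, for $\operatorname{Re}s>0$,

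$$\|(sI-J)^{-1}\|\le\frac{\Lambda}{\operatorname{Re}s},\qquad \|H(sI-J)^{-1}F-K\|\le2\Lambda^2|s|.\tag{13}$$

In discrete time, summing against $(1+s)^{-t-1}$ gives the same bounds.

On $\Sigma$ we have $\operatorname{Re}s\ge1/(6R)$. Take the nearby listed triple and put $J'=E'+F'\Gamma H'$. Then $\|J'\|\le2\Lambda^3$ and $\|J'-J\|\le3\Lambda^2R^{-4}$. By the resolvent identity, on $\Sigma$,

$$\|(sI-J')^{-1}\|\le12R\Lambda,\qquad \|H'(sI-J')^{-1}F'-H(sI-J)^{-1}F\|\le1/R.\tag{14}$$

Put $\kappa=\sigma\sqrt d\in[1,\Lambda]$ and

$$V_1=\begin{bmatrix}U_1\\0\end{bmatrix},\quad V_2=\begin{bmatrix}0\\U_2\end{bmatrix},\quad Z=\frac{U_2^TX^TU_1}{\sqrt d},\quad D=\frac{\rho\hat A^T}{\kappa}.$$

Then $D+Z=\hat B^T/\kappa$ has norm at most $\Lambda$. By (1), $\kappa V_1^TKV_2=-(D+Z)^{-1}$. Write $\Gamma=\Gamma_0+\kappa V_2ZV_1^T$, and set

$$J_0=E'+F'\Gamma_0H',\qquad F_0=\kappa F'V_2,\qquad H_0=V_1^TH'.$$

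Thus $J'=J_0+F_0ZH_0$.

Let $\delta=c_0\sigma^2$, where the absolute constant $c_0$ is chosen in Step 3. We check that $Z$ belongs to the set $\Omega$ of Lemma 2.

- By (14), $J'$ has no eigenvalue in $\Sigma$, and $\|T_Z\|\le12R\Lambda^4\le R^2$ there.
- At $|s|=1/R$, (13) and (14) give $\|T_Z+(D+Z)^{-1}\|\le3\Lambda^{-7}$. Hence $T_Z$ is invertible and $\|T_Z^{-1}+D+Z\|\le6\Lambda^{-5}\le\sqrt\delta/8$.
- At $|s|=R$, we have $\|(sI-J')^{-1}\|\le2/R$. Hence $\|T_Z\|\le2\Lambda^3/R\le1/(1+\|Z\|)$.

**Step 3: The union bound.** Now fix a pair of supports of size $k\ge k_0$ and a listed triple, without conditioning on any equilibrium event. Define the matrices of Step 2 by the same formulas. They are determined by $Z$, $A$ and $X-U_1U_1^TXU_2U_2^T$. The matrix $Z$ has independent $N(0,1/d)$ entries and is independent of the other two, which determine $(J_0,F_0,H_0,D)$.

Szarek [16] proved the following. For $j\le d/2$, the $j$th smallest singular value of a $d\times d$ matrix with independent $N(0,1/d)$ entries is at most $Cj/d$, except with probability $Ce^{-cj^2}$. Apply this to $\hat A/\sqrt d$ with $j=\lceil\delta d\rceil$. Except with probability $Ce^{-c\delta^2d^2}$, the matrix $D$ has at least $\delta d$ singular values at most $2C\delta/\sigma$. This is at most $\sqrt\delta/8$ if $c_0$ is small.

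Applying Lemma 2 conditionally, we obtain

$$\mathbb P(Z\in\Omega)\le C\exp\big(-c_2\sigma^{16}k_0^2/(\log\Lambda)^{12}\big)$$

with an absolute constant $c_2>0$. There are at most $4^n\Lambda^{C(m+n)}$ choices of supports and triple. If the constant in the hypothesis is small enough, the logarithm of this number is at most half the magnitude of the exponent. Adding the probability $Ce^{-cn^2}$ that the norm bounds fail proves the theorem. ■

### D. Supports of Equilibria

Expected numbers of equilibria in Gaussian games were studied in [17], [18]. We need an estimate that is uniform as $\rho$ approaches $-1$.

*Lemma 3:* If $-1<\rho\le-2/3$ and $\sigma\ge1/n$, then with probability at least $1-Cn^{-c}$ every equilibrium has support size at least $cn$.

*Proof:* We may assume that $n$ is large. Let $\mathcal N_k$ be the expected number of equilibria with support size $k$. Fix two supports, and in this proof let $A,B$ denote the corresponding $k\times k$ blocks. Consider the Gaussian field

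$$(p,q,\nu_1,\nu_2)\mapsto(Aq-\nu_1\mathbf 1,\ B^Tp-\nu_2\mathbf 1),$$

where $p,q$ range over the open simplex, parametrized by their first $d$ coordinates. Put $v_1=\nu_1/|q|$ and $v_2=\nu_2/|p|$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given the blocks, a zero of the field is an equilibrium of the whole game with probability $\Phi(v_1)^{n-k}\Phi(v_2)^{n-k}$.

We use Rice's formula [19, Ch. 6]. It applies to a smooth Gaussian field with nondegenerate marginals and almost surely nondegenerate zeros. It states that the intensity of zeros is the density of the field at zero times the conditional mean of its absolute Jacobian determinant.

The vectors $Aq/|q|$ and $B^Tp/|p|$ are standard Gaussian, with cross-covariance $\rho\,pq^T/(|p||q|)$. Put $a_1=v_1/|p|$ and $a_2=v_2/|q|$. Their joint density at $(v_1\mathbf 1,v_2\mathbf 1)$ is

$$g=\frac{\varphi(v_1)^k\varphi(v_2)^k}{\sigma}\,e^{-Q},\qquad Q=\frac{\rho^2(a_1^2+a_2^2)+2|\rho|a_1a_2}{2\sigma^2}.$$

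The density of the field at zero is therefore $g/(|p||q|)^k$.

Let $U,U_p,U_q$ be orthonormal bases of $\mathbf 1^\perp,p^\perp,q^\perp$. We have $|\det U_q^TU|=1/(\sqrt k|q|)$, and similarly for $p$. At a zero, $U^TAq=0$ and $p^TBU=0$. So the absolute Jacobian determinant is

$$k^2|\det U^TAU|\,|\det U^TBU|=\frac{k}{|p||q|}\,|\det U^TAU_q|\,|\det U_p^TBU|.$$

Choose $U_q$ with all columns except the first orthogonal to $\mathbf 1$. Conditionally on a zero, the columns of $U^TAU_q$ are independent Gaussian vectors with covariance at most $I$. Only the first has nonzero mean, of norm at most $\sqrt k|v_2|$. Writing the determinant as a product of successive distances between columns and spans, its second moment is at most

$$(d+kv_2^2)(d-1)!\le d!\,(1+2v_2^2).$$

The other determinant is treated in the same way. For $k=1$, both determinants equal one. Each simplex has volume $1/d!$, so the Cauchy–Schwarz inequality gives

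$$\mathcal N_k\le2k\sup_{p,q}\iint(1+|v_1|)(1+|v_2|)\,\mathcal H\,\mathrm dv_1\mathrm dv_2,\qquad \mathcal H=\binom nk^2\frac{g\,\Phi(v_1)^{n-k}\Phi(v_2)^{n-k}}{d!\,|p|^k|q|^k}.$$

Set $V=\sqrt{\log n}$ if $k\le\log n$, and $V=5$ otherwise.

**Case 1: $\min(v_1,v_2)\le V$.** The joint covariance is at most $2I$, and $|p|,|q|\ge k^{-1/2}$. Hence

$$\mathcal H\le\sigma^{-1}ke^k\binom nk^2\Phi(V)^{n-k}e^{-(v_1^2+v_2^2)/4}.$$

For $k\le\log n$, we use $1-\Phi(V)\ge n^{-0.6}$. For $\log n<k\le cn$ with $c$ small, we use $\binom nk\le(en/k)^k$. In both ranges, the contribution to $\mathcal N_k$ is at most $\exp(-n^{1/3})$.

**Case 2: $v_1,v_2>V$.** We have $\varphi(v)\le(v+1/v)(1-\Phi(v))$, and binomial probabilities are at most one. So for $v\ge5$,

$$\binom nk\varphi(v)^k\Phi(v)^{n-k}\le(1.04v)^k.$$

Therefore $\mathcal H\le\sigma^{-1}1.04^{2k}(a_1a_2)^ke^{-Q}/d!$. Moreover,

$$Q\ge\frac{|\rho|}{1-|\rho|}a_1a_2\ge2a_1a_2,\qquad Q\ge\frac{v_1^2+v_2^2}{5\sigma^2}.$$

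The first bound gives $(a_1a_2)^ke^{-3Q/4}\le k!\,(2/3)^k$. The second gives $\sigma^{-1}e^{-Q/8}\le1$. Thus

$$\mathcal H\le k\,(3/4)^ke^{-(v_1^2+v_2^2)/40}.$$

The total contribution of $k>\log n$ is at most $Cn^{-c}$, by the factor $(3/4)^k$. The same bound holds for $k\le\log n$, because then $v_1,v_2>\sqrt{\log n}$.

Hence $\sum_{k\le cn}\mathcal N_k\le Cn^{-c}$, and Markov's inequality proves the lemma. ■

*Proof of Theorem 1:* Condition (6) implies $\sigma\ge1/n$. Lemma 3 and Theorem 2, with $k_0$ proportional to $n$, give the first statement. The law of the game is absolutely continuous. So Proposition 1 reduces the second statement to the first with $\Lambda^6$ in place of $\Lambda$, which changes only the constant in (6). ■

## IV. Lagging Anchor Algorithms That Track

We now show that the obstruction disappears in zero-sum games, and that quadratic memory removes it at well-conditioned equilibria.

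*Theorem 3:* The following statements hold in continuous time.

- If $\rho=-1$, then with probability at least $1-C/n$ the algorithm (2) satisfies (5) at the equilibrium and tracks it, with $\Lambda=n^C$.
- For each $M\ge n$, there is a decentralized algorithm with memory at most $4n^2+4n$ and regularity $M^C$ with the following property. In every nondegenerate game with $\|A\|,\|B\|\le n$, it tracks every equilibrium with $\|K\|\le M$, with constant $M^C$.

*Proof:* Both linearizations will reduce to blocks

$$J_\lambda=\begin{bmatrix}\lambda-1&1\\1&-1\end{bmatrix},\qquad \operatorname{Re}\lambda\le0.$$

An eigenvalue $s$ has eigenvector $(1+s,1)$. The real part of its Rayleigh quotient gives

$$\operatorname{Re}s\le-\frac{|s|^2}{1+|1+s|^2}.$$

Since $|\det J_\lambda|=|\lambda|$, we also have $|\lambda|/(|\lambda|+2)\le|s|\le|\lambda|+2$. Suppose that $|\lambda|$ and $1/|\lambda|$ are polynomially bounded. The Schur form then shows that $J_\lambda$ satisfies (5) with a polynomial constant.

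This property is preserved by direct sums and by polynomially conditioned changes of basis. By variation of constants, it is also preserved by a polynomially bounded triangular coupling of two systems.

**Case 1: Zero-sum games.** We first bound the conditioning of the equilibrium. Estimates of this kind are known from smoothed analysis [20], [21], and we include a short proof.

Fix two supports, and consider the event $\mathcal C$ that they carry the equilibrium. These events are disjoint up to null sets. Let $\nu$ be the value, and let $g_1=\nu\mathbf 1-Aq$ and $g_2=A^Tp-\nu\mathbf 1$ be the slack vectors. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $\tilde A=\Pi A\Pi$. Then

$$A=(I-\mathbf 1p^T)\tilde A(I-q\mathbf 1^T)+\nu\mathbf 1\mathbf 1^T-g_1\mathbf 1^T+\mathbf 1g_2^T.$$

We use $(\tilde A,\nu,p,q,g_1,g_2)$ as coordinates on $\mathcal C$. The constraints are that the probabilities on the supports and the slacks off the supports are positive. We have $\Pi A\mathbf 1/n=-\tilde Aq-\Pi g_1$, and a similar identity for $A^T$. Each contributes a constant multiple of $\det\hat A$ to the Jacobian. Thus the density in these coordinates is proportional to $(\det\hat A)^2\exp(-\|A\|_F^2/2)$.

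Let $\epsilon=n^{-8}$. Within $\mathcal C\cap\{\|A\|\le n\}$, consider the following $O(n^2)$ bad events, each with a direction of translation.

- A specified positive probability is below $\epsilon$, and another specified probability of that player is at least $1/n$. Move mass from the second to the first.
- A specified positive slack is below $\epsilon$. Increase it.
- A specified entry of $\hat A^{-1}$ exceeds $1/\epsilon$ in modulus. The transposed entry of $\hat A$ is then within $\epsilon$ of the unique value that makes $\hat A$ singular. Increase that entry.

Translate a bad event by $3j\epsilon$ for $j=1,\dots,n^3$. The translates are disjoint and remain in $\mathcal C$. The translation does not decrease $|\det\hat A|$, and it changes $\|A\|_F^2$ by $o(1)$. So, for large $n$, each bad event has probability at most $2n^{-3}\mathbb P(\mathcal C)$.

Sum over the bad events and the supports. With probability $1-O(1/n)$, all positive probabilities and slacks are at least $n^{-8}$, and $\|\hat A^{-1}\|\le n^9$.

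The linearization of the $L_{R-I}$ term in (2) is block triangular. The block of the unused actions is diagonal, with entries equal to $-\alpha$ times the slacks. The block tangent to the supports is

$$\alpha\begin{bmatrix}0&P_1\hat A\\-P_2\hat A^T&0\end{bmatrix},\qquad P_i=U_i^T\big(\operatorname{diag}(x_i^*)-x_i^*x_i^{*T}\big)U_i.$$

Here $n^{-8}I\preceq P_i\preceq I$. Conjugation by $\operatorname{diag}(P_1,P_2)^{1/2}$ makes this block skew-symmetric, with eigenvalues of modulus between $n^{-C}$ and $n$. Adding the anchors produces the blocks $J_\lambda$, so (5) holds with $\Lambda=n^C$.

After a small bonus, $x=\bar x=x^*+Kb$ is a rest point. Hence $-HJ^{-1}F=K$, and tracking follows as in Proposition 1.

**Case 2: Quadratic memory.** Player $i$ stores $x_i$, $\bar x_i$ and two constant $n\times n$ matrices $\Theta_i,\Xi_i$. It follows

$$\dot x_i=\Pi(\Theta_iu_i+\Xi_ix_i)+\bar x_i-x_i,\qquad \dot{\bar x}_i=x_i-\bar x_i.$$

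This rule has regularity $M^C$ on a ball of radius $M^3$. Given $x^*$, consider the rest point with $x=\bar x=x^*$ and

$$\Theta_1=U_1\hat A^{-1}U_1^T,\quad \Theta_2=-U_2\hat B^{-T}U_2^T,\quad \Xi_i=-(\Pi-U_iU_i^T)(I-x_i^*\mathbf 1^T).$$

Decompose each strategy perturbation along the range of $U_i$ and its orthogonal complement. With the stored matrices fixed and the anchors omitted, the linearization is block triangular, with diagonal blocks

$$\begin{bmatrix}0&I\\-I&0\end{bmatrix}\quad\text{and}\quad-I.$$

The first block consists of $d$ copies of matching pennies. Adding the anchors produces $J_\lambda$ with $\lambda\in\{\mathrm i,-\mathrm i,-1\}$. So the strategy and anchor subsystem satisfies (5) with constant $M^C$.

A perturbation of the stored matrices is a constant input to this subsystem, which gives the first bound in (4). A bonus leaves these matrices unchanged and moves the rest point to $x^*+Kb$, which gives the second. ■

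The second construction is local, and it does not describe how the stored matrices are learned. It does show that the exponent 2 in Theorem 2 is optimal. Take $\rho=0$ and condition on the existence of a fully mixed equilibrium. By sign changes of the columns of $A$ and the rows of $B$, this event has probability $4^{1-n}$ and is independent of the singular values. The nonzero blocks of $K$ are then $-(I-q\mathbf 1^T)A^{-1}$ and $-(I-p\mathbf 1^T)B^{-T}$. Hence $\|K\|\le n^2$ with conditional probability tending to one.

So, with $\Lambda=n^C$ and conditional probability tending to one, $O(n^2)$ variables track this equilibrium. By Theorem 2, $cn^2/(\log n)^{13}$ variables do not. We have not proved that the games of Theorem 1 typically have a well-conditioned equilibrium, and we claim sharpness only in this conditioned setting.

## V. Conclusion

With high probability, one anchor per action gives polynomial local convergence in a random zero-sum game. At any fixed correlation in $(-1,-2/3]$, no smooth time-invariant algorithm driven by expected rewards has the same guarantee, at any exact equilibrium, unless it stores nearly as many numbers as the reward matrices contain. The reason is that one linearization tracks equilibria in only an $\exp(-n^2/\mathrm{polylog}(n))$ fraction of these games.

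Several questions remain open. The powers of $1-\rho^2$ and $\log\Lambda$ in (6) are unlikely to be sharp. It would also be useful to know whether a similar bound holds for non-Gaussian rewards, for approximate equilibria, or for algorithms that make several reward queries per update.
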